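# On the Dimension of Consistent Ordinal Regression Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consistent convex method for ordinal regression with $k$ labels must learn one real-valued function for the absolute or squared error, and $k-1$ functions for the zero-one error. We study this number for losses that are a nondecreasing function $\omega$ of the distance between labels. When $\omega$ is a finite linear combination of real powers at large distances, we prove a trichotomy: the number is bounded, or lies between constant multiples of $\log\log k$ and $\log k$, or is linear in $k$. The convex envelope of $\omega$ and the curvature of its tail decide which case occurs. In the bounded case we give an explicit surrogate whose excess risk bound does not depend on $k$. The intermediate case does occur: the loss that charges $j+1/j$ for an error of size $j\ge1$ needs $\Theta(\log\log k)$ functions.

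## 1 Introduction

In ordinal regression the labels are ordered, and the cost of an error grows with its size. This cost is hard to minimize directly, so it is replaced by a convex surrogate. The surrogate is *consistent* if minimizing it over the population leads to a Bayes predictor.

Pedregosa, Bach and Gramfort [10] prove consistency for two kinds of surrogates. Their *regression-based* surrogates learn a single function and cover the absolute and squared errors. Their *sum-of-loss* surrogates cover every V-shaped loss, but let the thresholds vary with the sample, so that $k-1$ functions must be learned. They also show that consistency can be lost when the thresholds are held constant. This leaves open how far the number $k-1$ can be reduced by some other convex surrogate.

The answer can be surprising even for mixtures of the three standard losses. Any positive multiple of the zero-one error, added to the absolute error, raises the required number of functions from $1$ to $k-1$. Added to the squared error, it leaves that number bounded as $k$ grows.

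We consider losses of the form $\omega(r-y)$, where $y$ is the label and $r$ the prediction. If $\omega$ differs from its convex envelope at finitely many distances, we (**Result 1**) construct a consistent surrogate of bounded dimension with a linear excess risk bound. If it differs at infinitely many distances, we show that (**Result 2**) a concave tail forces dimension $\Theta(k)$, whereas (**Result 3**) a convex tail whose curvature is at least an inverse polynomial gives a dimension between $\Omega(\log\log k)$ and $O(\log k)$. Finally, we (**Result 4**) show that $\log\log k$ is attained and that the exponent of $\log k$ cannot be lowered. The lower bounds hold for every convex surrogate and every prediction rule.

**Notation.** We write $[k]=\{1,\dots,k\}$ with $k\ge2$, $\mathbb N=\{0,1,\dots\}$, $\Delta_k$ for the probability simplex and $\delta_z$ for the point mass at $z$. For a function on the integers, $f'(j)=f(j+1)-f(j)$ and $f''(j)=f(j+1)-2f(j)+f(j-1)$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\omega$ but not on $k$.

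## 2 Problem Setting

A *profile* is an even function $\omega:\mathbb Z\to\mathbb R_+$ that vanishes at $0$, is nondecreasing on $\mathbb N$ and is not identically zero. It defines the V-shaped loss $\ell(y,r)=\omega(r-y)$ on $[k]$. For $\mathbf p\in\Delta_k$ the conditional risk is

$$R_{\mathbf p}(r)=\sum_{y=1}^k p_y\,\omega(r-y).$$

Its minimum $R^*_{\mathbf p}$ over $\mathbb Z$ is attained in $[k]$. We call a minimizer in $[k]$ a *Bayes label*.

A *convex surrogate of dimension $d$* is a function $\Psi:[k]\times\mathcal T\to\mathbb R_+$, convex in its second argument, where $\mathcal T\subseteq\mathbb R^d$ is convex. We write $\Psi_{\mathbf p}(u)=\sum_yp_y\Psi(y,u)$. A regression-based surrogate has dimension $1$. A sum-of-loss surrogate with free thresholds depends on the differences $\theta_i(X)-f(X)$ and has dimension $k-1$.

The *convex envelope* $\bar\omega$ is the largest convex function on $\mathbb Z$ lying below $\omega$. It is even and nonnegative. The *defect set* of $\omega$ is $\{j:\omega(j)>\bar\omega(j)\}$. We say that $\omega$ has a *power-type tail* if, for all large $j$, it agrees with a finite linear combination of real powers of $j$. This places no restriction on small distances. It covers the zero-one, tolerance, truncated, Huber and power losses, and their sums.

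**Related work.** Ramaswamy and Agarwal [11] introduced the least dimension of a consistent convex surrogate. They bounded it above by the affine dimension of the loss matrix, bounded it below through ties between Bayes labels, and showed that it is $k-1$ for the zero-one error. Finocchiaro, Frongillo and Waggoner characterized dimension one [2] and generalized the lower bound [3]. Zhang [12] recently applied the bound of [11] to multi-label losses. Dimension can also be saved by giving up consistency on some distributions [1, 9]; here we require it on all of them. To our knowledge, the best earlier upper bounds for the nonconvex losses of Results 1, 3 and 4 were the general ones, $k-1$ and the affine dimension.

Our proofs borrow several ideas. Matching the Bayes risk of a polyhedral surrogate to that of the target comes from the embedding framework [4], and such surrogates have linear excess risk bounds with a loss-dependent constant [6]. Agarwal and Agarwal [1] used vectors of quantiles under low-noise conditions. Frongillo and Kash [5] studied the joint estimation of a minimizer and its risk. Smooth one-dimensional surrogates for ordered targets are constructed in [7].

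## 3 Dimension of Calibrated Surrogate Loss Functions

**Definition** (Calibration [11]). A surrogate $\Psi$ is *calibrated* if there is a function $\mathrm{pred}:\mathcal T\to[k]$ such that, for every $\mathbf p\in\Delta_k$,

$$\inf\{\Psi_{\mathbf p}(u):\mathrm{pred}(u)\text{ is not a Bayes label}\}>\inf_u\Psi_{\mathbf p}(u).$$

We denote by $d_\omega(k)$ the least dimension of a calibrated convex surrogate.

Calibration is equivalent to consistency [11]. We use the following known bounds.

**Theorem 1** [11]. *We have $d_\omega(k)\le k-1$. Moreover, let $Q$ be the set of distributions for which a given label is Bayes, and let $\mathbf p\in Q$. Let $\mu$ be the dimension of the space of vectors $\mathbf v$ such that $\mathbf p\pm\varepsilon\mathbf v\in Q$ for small $\varepsilon>0$. Then $d_\omega(k)\ge|\mathrm{supp}\,\mathbf p|-\mu-1$.*

Our main statement is the following.

**Theorem 2.** *A profile with a power-type tail falls in exactly one row of this table.*

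| Defect set | Tail | $d_\omega(k)$ |
|---|---|---|
| finite | any | $O(1)$ |
| infinite | $\omega''(j)>0$ for all large $j$ | $\Omega(\log\log k)$ and $O(\log k)$ |
| infinite | $\omega''(j)\le0$ for all large $j$ | $\Theta(k)$ |

*Proof.* The second derivative of a finite combination of powers is either zero or asymptotic to a nonzero multiple of a power. For large $j$, $\omega''(j)$ is a weighted average of this derivative over $[j-1,j+1]$. So either $\omega''(j)\le0$ eventually, or $\omega''(j)\ge j^{-A}$ eventually for some $A$. The rows then follow from Results 1, 3 and 2. □

We need two tools, both proved in the appendix. The first finds a multiclass problem inside an ordinal one.

**Lemma 1.** *Let $\boldsymbol\mu_1,\dots,\boldsymbol\mu_n\in\Delta_k$, and let $S_1,\dots,S_n$ be disjoint sets of labels. Suppose that for every $\mathbf q\in\Delta_n$, every Bayes label of $\sum_iq_i\boldsymbol\mu_i$ lies in $\bigcup_{i:q_i>0}S_i$. Then $d_\omega(k)\ge n-1$.*

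The second turns a two-step search for a Bayes label into one jointly convex surrogate. A *locator* is a function $V:[k]\times\mathbb Z\to\mathbb R$ that is strictly increasing in its second argument. It *selects* the label $r$ at $\mathbf p$ if

$$\sum_yp_yV(y,r-1)\le0\le\sum_yp_yV(y,r).$$

**Lemma 2.** *Let $V$ and $V_{s,i}$, for $s\in[k]$ and $i\in[m]$, be locators. Suppose that at every $\mathbf p$, $V$ selects a label $s$ for which one of $V_{s,1},\dots,V_{s,m}$ selects a Bayes label. Then $d_\omega(k)\le6m+1$.*

Shifting the second argument of a locator shifts the label it selects. The locator $-V(k+1-y,k-r)$ is the mirror image of $V$. The *constant locator* $V(y,r)=r-s$ always selects $s$.

A *quantile locator* has the form $V(y,r)=a_y\mathbf 1[y\le r]-b_y\tau(r)$, where $a_y\ge0$, $b_y>0$, and $\tau$ is strictly decreasing with values in an interval $I$. It selects $r$ whenever

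$$I\subseteq[F(r-1),F(r)],\qquad F(r)=\frac{\sum_{y\le r}a_yp_y}{\sum_yb_yp_y}.\tag{1}$$

Take $a_y=b_y=w_y>0$ and the intervals $[\frac{i-1}{2N},\frac i{2N}]$ for $i\in[2N]$. Together, these $2N$ locators select every label $r$ with

$$w_rp_r\ge\frac1N\sum_yw_yp_y.\tag{2}$$

### 3.1 Dimension for a finite defect set

For an integer $K\ge1$, we call $\omega$ *$K$-convex* if

$$\omega(j)\le\tfrac12\big(\bar\omega(j-K)+\bar\omega(j+K)\big)\quad\text{for all }j\in\mathbb Z.\tag{3}$$

A profile with a finite defect set is $K$-convex for some $K$. Outside the defect set, (3) follows from convexity. At each point of the defect set, the right-hand side tends to infinity with $K$, because $\bar\omega$ is convex, even and nonconstant.

Set $m=2K(2K+1)$ and $P=2m+1$. We represent a label by its value and its residue modulo $P$:

$$\varphi(r)=\big(r,\ \mathbf 1[r\equiv1],\dots,\mathbf 1[r\equiv P-1]\big)\in\mathbb R^P.$$

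On the convex hull $\mathcal T$ of $\varphi([k])$, define the convex, piecewise linear surrogate

$$\Psi(y,u)=\min\Big\{\sum_r\pi_r\,\omega(r-y):\ \boldsymbol\pi\in\Delta_k,\ \sum_r\pi_r\varphi(r)=u\Big\}.\tag{4}$$

**Result 1.** *Let $\omega$ be $K$-convex. The surrogate (4) has a prediction rule such that, for all $\mathbf p$ and $u$,*

$$R_{\mathbf p}(\mathrm{pred}(u))-R^*_{\mathbf p}\le2K\big(\Psi_{\mathbf p}(u)-\inf\Psi_{\mathbf p}\big).$$

*In particular, $d_\omega(k)\le8K^2+4K+1$ for every $k$.*

*Proof.* We first show that $\inf\Psi_{\mathbf p}=R^*_{\mathbf p}$. The inequality $\le$ holds because $\Psi(y,\varphi(r))\le\omega(r-y)$. For the converse, we construct minorants of $\omega(\cdot-y)$ that are affine in $\varphi$.

Let $c_y=\bar\omega(\cdot-y)$, and let $t$ minimize $C=\sum_yp_yc_y$ over $\mathbb Z$. Since $C'(t-1)\le0\le C'(t)$, we can choose supporting lines $a_y$ of $c_y$ at $t$ with $\sum_yp_ya_y\equiv C(t)$. Put

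$$B_y=c_y-a_y,\qquad N_y=\omega(\cdot-y)-a_y,$$

and let $B$ and $N$ be their averages under $\mathbf p$. Each $B_y$ is convex, nonnegative and zero at $t$. By (3),

$$B_y(r)\le N_y(r)\le\tfrac12\big(B_y(r-K)+B_y(r+K)\big).\tag{5}$$

Let $g=\min N=R^*_{\mathbf p}-C(t)\ge0$. We seek functions $h_y\le N_y$ on $\mathbb Z$, each the sum of a linear and a $P$-periodic function, with $\sum_yp_yh_y\equiv g$. If $g=0$, take $h_y=0$.

Suppose $g>0$. Averaging (5) at $r=t\pm K$ gives $B(t\pm2K)\ge2g$. By convexity, $B(t\pm m)\ge(4K+2)g$. On the window $|r-t|\le m$, define

$$h_y(r)=\begin{cases}g\,N_y(r)/N(r)&\text{if }|r-t|<2K,\\ g\,B_y(t\pm2K)/B(t\pm2K)&\text{if }\pm(r-t)\ge2K.\end{cases}$$

On this window $0\le h_y\le N_y$ and $\sum_yp_yh_y=g$. Let $H_y$ be the maximum of $h_y$ there, and let $b_y^\pm=B_y(t\pm m)$. The vector $(h_y(r))_y$ takes at most $4K+1$ values, so

$$\sum_yp_yH_y\le(4K+1)g\le\sum_yp_yb_y^\pm.$$

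By (5), convexity and $m\ge6K$,

$$H_y\le\max_\pm B_y(t\pm3K)\le\tfrac12(b_y^++b_y^-).$$

The intervals $[H_y-b_y^-,\,b_y^+-H_y]$ are therefore nonempty, and they contain numbers $\tau_y$ with $\sum_yp_y\tau_y=0$.

Extend $h_y$ by $h_y(r+jP)=h_y(r)+j\tau_y$ for $r$ in the window and $j\in\mathbb Z$. For $j\ge1$ we have $r+jP-t\ge jm$, and hence

$$h_y(r+jP)\le H_y+j(b_y^+-H_y)\le jb_y^+\le B_y(r+jP)\le N_y(r+jP).$$

The case $j\le-1$ is symmetric, so the $h_y$ are as required.

Each $a_y+h_y$ equals $\tilde a_y\circ\varphi$ for an affine function $\tilde a_y$ on $\mathbb R^P$. By (4), $\Psi(y,\cdot)\ge\tilde a_y$. Also $\sum_yp_y\tilde a_y=C(t)+g=R^*_{\mathbf p}$ on $\mathcal T$. This proves $\inf\Psi_{\mathbf p}=R^*_{\mathbf p}$.

We now define the prediction. Fix $u$. Since $\Psi_{\mathbf p}(u)\ge R^*_{\mathbf p}$ for all $\mathbf p$, the minimax theorem gives $\boldsymbol\rho\in\Delta_k$ with

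$$\sum_r\rho_r\,\omega(r-y)\le\Psi(y,u)\quad\text{for all }y.\tag{6}$$

Choose such a $\boldsymbol\rho$ with least second moment. Suppose it charges labels $r$ and $s\ge r+2K$. By (3) and convexity,

$$\omega(r+K-y)+\omega(s-K-y)\le\tfrac12\big(c_y(r)+c_y(r+2K)+c_y(s-2K)+c_y(s)\big)\le c_y(r)+c_y(s).$$

Moving equal small masses from $r$ and $s$ to $r+K$ and $s-K$ then preserves (6) and lowers the second moment, a contradiction. So $\boldsymbol\rho$ charges at most $2K$ labels.

Let $\mathrm{pred}(u)$ be the smallest label that has mass at least $1/(2K)$ under some solution $\boldsymbol\rho$ of (6). For that solution,

$$\Psi_{\mathbf p}(u)-R^*_{\mathbf p}\ge\sum_r\rho_r\big(R_{\mathbf p}(r)-R^*_{\mathbf p}\big)\ge\frac{R_{\mathbf p}(\mathrm{pred}(u))-R^*_{\mathbf p}}{2K}.\qquad\square$$

Taking expectations over $X$ gives the same bound between the full excess risks.

### 3.2 Dimension for concave tails

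For the next class, the dimension of the sum-of-loss construction can be improved by at most a constant factor.

**Result 2.** *If the defect set is infinite and $\omega''(j)\le0$ for all large $j$, then $d_\omega(k)=\Theta(k)$. If $\omega$ is concave on $\mathbb N$ and $\omega(2)<2\omega(1)$, then $d_\omega(k)=k-1$.*

*Proof.* Let $\omega$ be concave on $[j_0,\infty)$, and let $a=\lim\omega'(j)\ge0$. The function $\omega(j)-aj$ is nondecreasing for $j\ge j_0$, so it attains its minimum over $\mathbb N$ at some $j^*\le j_0$. Put $e(j)=\omega(j)-\omega(j^*)-a(j-j^*)$ for $j\in\mathbb N$.

The function $\omega(j^*)+a(|j|-j^*)$ is a convex minorant of $\omega$, and the defect set is infinite. Hence $e(j_1)>0$ for some $j_1>j_0$. For $j\ge j_1$, concavity gives

$$e(j)-e'(j)(j-j^*)\ge e(j_1)-e'(j)(j_1-j^*).$$

Since $e'(j)\to0$, there is $b\ge j_1$ such that this is positive for all $j>b$. Therefore

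$$e(n)\le e(j)+e'(j)(n-j)<e(j)\,\frac{n-j^*}{j-j^*}\qquad(n>j>b).$$

In other words, for $n>j>b$ the chord of $\omega$ between $j^*$ and $n$ passes strictly below $\omega(j)$. In particular $\omega(j)>0$ for $j>b$.

Take labels $z_i$ spaced $2b+1$ apart. Let $\boldsymbol\mu_i=\delta_{z_i}$, and let $S_i$ consist of the labels within distance $b$ of $z_i$. Consider a mixture of the $\boldsymbol\mu_i$ and a label $r$ farther than $b$ from its support. We show that $r$ is not Bayes.

If the support lies on one side of $r$, its nearest point has smaller risk. Otherwise, let $z<r<\tilde z$ be the nearest support points. Replace $r$ by a random label in $\{z+j^*,\tilde z-j^*\}$ with mean $r$. By the chord property, the expected loss strictly decreases for $y=z$ and $y=\tilde z$. For any other $y$ in the support, the distances involved exceed $j_0$, so the expected loss does not increase. Thus $r$ is not Bayes, and Lemma 1 gives $d_\omega(k)\ge k/(2b+1)-1$.

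Under the second hypothesis, $\omega(j)/j$ is strictly decreasing for $j\ge1$. The chord property and the rest of the argument then hold with $j_0=j^*=b=0$. Theorem 1 gives the upper bounds. □

### 3.3 Dimension for strictly convex tails

**Result 3.** *Suppose that the defect set is infinite and that, for some $A>0$, $\omega''(j)\ge j^{-A}$ for all large $j$. Then $d_\omega(k)=\Omega(\log\log k)$ and $d_\omega(k)=O(\log k)$.*

*Proof.* See the appendix. □

The lower bound places mass at doubly exponentially growing distances from a center. The upper bound first finds the minimizer of a convex version of the risk. A Bayes label far from this minimizer must be close to a point where the cumulative mass grows by a constant factor, and $O(\log k)$ quantiles find all such points.

### 3.4 Sharpness of the intermediate bounds

**Result 4.** *Consider the following profiles, with $\omega(0)=0$.*

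*(a) If $\omega(j)=|j|+|j|^{-\alpha}$ for $j\ne0$, with $\alpha>0$, then $d_\omega(k)=\Theta(\log\log k)$.*

*(b) If $\omega(j)=|j|+1+|j|^{-\alpha}$ for $j\ne0$, with $\alpha>6$, then $d_\omega(k)=\Omega((\log k)^\theta)$, where $\theta=1/\log_2\frac{2\alpha}{\alpha-6}$.*

Both profiles have envelope $|j|$ and satisfy the hypotheses of Result 3. Since $\theta\to1$ as $\alpha\to\infty$, no bound $O((\log k)^{1-\varepsilon})$ with fixed $\varepsilon>0$ holds throughout that class.

*Proof.* Part (b) is proved in the appendix. For (a), only the upper bound remains.

Let $c=\omega$ away from $0$, and let $c(0)=\gamma:=2-2^{-\alpha-1}$. Then $c''(0)$ and $c''(\pm1)$ are positive. With $\beta=\alpha+2$, there is thus $\kappa>0$ such that $c''(j)\ge\kappa(1+|j|)^{-\beta}$ for all $j$.

Put $C(r)=\sum_yp_yc(r-y)$, so that $R_{\mathbf p}(r)=C(r)-\gamma p_r$. The locator $V(y,r)=c'(r-y)$ selects a minimizer $s$ of $C$. Suppose that $r=s+n$ is a Bayes label with $n\ge2$, and define

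$$B(y)=c(r-y)-c(s-y)-n\,c'(s-y)=\sum_{i=1}^{n-1}(n-i)\,c''(s+i-y).$$

Since $R_{\mathbf p}(r)\le R_{\mathbf p}(s)\le C(s)$ and $C'(s)\ge0$, we have $\sum_yp_yB(y)\le\gamma p_r$. The term $y=r$ nearly exhausts this bound, because

$$\gamma-B(r)=n^{-\alpha}+n\big((n-1)^{-\alpha}-n^{-\alpha}\big)\le Ln^{-\alpha},\qquad L=1+\alpha2^{\alpha+1}.$$

Consequently,

$$\sum_{y\ne r}p_yB(y)\le Ln^{-\alpha}p_r.\tag{7}$$

For $a\ge2$, set $w_y=(y-s)^{-\beta}$ if $y-s\ge a$, and $w_y=k^{-\beta}$ otherwise. If $a\le n\le a^{\beta/2}$, then $B(y)\ge\frac\kappa4n^2w_y$ for every $y\ne r$. To see this, note that $\sum_{i=1}^{n-1}(n-i)\ge n^2/4$ and consider three cases.

- If $y-s<a$, every term of $B(y)$ has $1+|s+i-y|\le k$.
- If $y-s>n$, every term has $1+|s+i-y|\le y-s$.
- If $a\le y-s<n$, the term $i=y-s$ gives $B(y)\ge\kappa$, while $n^2w_y\le n^2a^{-\beta}\le1$.

Since $w_r=n^{-\alpha-2}$, inequality (7) gives $\sum_{y\ne r}w_yp_y\le(4L/\kappa)w_rp_r$. This is (2) with $N=\lceil1+4L/\kappa\rceil$. So a bounded number of locators, depending on $s$ and $a$ but not on $\mathbf p$, select every Bayes label with $a\le r-s\le a^{\beta/2}$.

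Taking $a=2^{(\beta/2)^i}$ for $i=0,1,\dots$ covers $[2,k]$ with $O(\log\log k)$ such ranges. Mirror images handle $r\le s-2$, and constant locators handle $|r-s|\le1$. Lemma 2 concludes the proof. □

## 4 Examples

The results give the following dimensions. Here $\gamma>0$ and the integer $m\ge1$ are fixed.

| $\omega(j)$ for $j\ge1$ | $d_\omega(k)$ | Source |
|---|---|---|
| $j$ or $j^2$ | $1$ | [10, 11] |
| $j^a+\gamma$ with $a>1$ | $O(1)$ | Result 1 |
| $j+1/j$ | $\Theta(\log\log k)$ | Result 4 |
| $\mathbf 1[j>m]$, $\min(j,m)$ or $\min(j^2,m)$ | $\Theta(k)$ | Result 2 |
| $j+\gamma$, or $j^a$ with $0<a<1$ | $k-1$ | Result 2 |

In the second row the slopes are unbounded, so the defect set is finite by Lemma 3 in the appendix.

The squared error plus $\gamma$ times the zero-one error illustrates the gain over earlier bounds. Its loss matrix is $-\gamma I$ plus a matrix of rank at most $3$, so its affine dimension is at least $k-4$. In contrast, for $\gamma\ge1$,

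$$\min\big(k,\lfloor\gamma^{1/3}\rfloor\big)-1\le d_\omega(k)\le24\lceil\gamma^{1/3}\rceil+7.$$

To prove this, note that the Bayes labels minimize $(r-\bar y)^2-\gamma p_r$, where $\bar y$ is the mean of $\mathbf p$.

For the lower bound, let $n=\min(k,\lfloor\gamma^{1/3}\rfloor)$ and let $\mathbf p$ be supported in $[n]$. At a most probable label, the objective is at most $(n-1)^2-\gamma/n<0$. Every Bayes label therefore has positive mass, and Lemma 1 applies with $\boldsymbol\mu_i=\delta_i$ and $S_i=\{i\}$.

For the upper bound, let $n=\lceil\gamma^{1/3}\rceil$. The locator $r+\frac12-y$ selects a label $s$ with $|s-\bar y|\le\frac12$. A Bayes label with $|r-s|>n$ satisfies $\gamma p_r\ge(n+\frac12)^2-\frac14$, so $p_r\ge1/n$. Lemma 2 applies with $2n+1$ constant locators and the $2n$ locators of (2) with equal weights.

## 5 Conclusion and Future Work

For distance-based losses with a power-type tail, we have determined when consistency requires a number of functions linear in $k$, as in the free-threshold construction. Otherwise $O(\log k)$ functions suffice. A bounded number suffices exactly when the loss differs from its convex envelope at finitely many distances.

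Several questions remain. We do not know the exact order for every profile in the intermediate class. The classification does not extend to all profiles with oscillating or superpolynomially small curvature. Finally, the surrogates of Lemma 2 use large weights that depend on $k$, and we make no claim about their conditioning. It would be useful to reach the same dimensions with an excess risk bound like that of Result 1.

## 6 Appendix

**Proof of Lemma 1.** Assume $n\ge2$. Write $\mathbf p(\mathbf q)=\sum_iq_i\boldsymbol\mu_i$ and $F_i(\mathbf q)=\min_{r\in S_i}R_{\mathbf p(\mathbf q)}(r)$. By hypothesis, $\min_iF_i$ is the Bayes risk, and $F_i>\min_jF_j$ on the face $q_i=0$. By compactness, for all small $\boldsymbol\varepsilon\in\mathbb R^n$ the closed set

$$E_i=\{\mathbf q:F_i(\mathbf q)+\varepsilon_i=\min_j(F_j(\mathbf q)+\varepsilon_j)\}$$

avoids that face. Thus each $\mathbf q$ belongs to some $E_i$ with $q_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [8] states that closed sets with this property have a common point $\mathbf q^{\boldsymbol\varepsilon}$.

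Choose $r_i\in S_i$ attaining $F_i(\mathbf q^{\boldsymbol\varepsilon})$. The vector $(\varepsilon_1-\varepsilon_i)_{i\ge2}$ lies in the range of the linear map

$$\mathbf q\mapsto\big(R_{\mathbf p(\mathbf q)}(r_i)-R_{\mathbf p(\mathbf q)}(r_1)\big)_{i\ge2}.$$

There are finitely many such maps. Let $\boldsymbol\varepsilon\to0$ so that this vector avoids the ranges of all those of rank less than $n-1$. Along a subsequence, $(r_1,\dots,r_n)$ is fixed, its map has rank $n-1$, and $\mathbf q^{\boldsymbol\varepsilon}\to\mathbf q$.

All the $r_i$ are Bayes labels for $\mathbf p=\mathbf p(\mathbf q)$, so all $q_i$ are positive. The support of $\mathbf p$ then contains that of every $\boldsymbol\mu_i$. By the rank condition, the $n-1$ vectors $\ell(\cdot,r_i)-\ell(\cdot,r_1)$ are independent on this support. They are orthogonal to $\mathbf p$, so they remain independent when the all-ones vector is added.

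Apply Theorem 1 at $\mathbf p$ with any Bayes label. Each direction $\mathbf v$ in that theorem vanishes off the support, sums to zero and preserves the ties among the $r_i$. Hence $\mu\le|\mathrm{supp}\,\mathbf p|-n$, and $d_\omega(k)\ge n-1$. □

**Proof of Lemma 2.** Call a surrogate *regular* if its domain is a compact box on which every $\Psi(y,\cdot)$ is $C^2$ with positive definite Hessian. Nonnegativity can always be arranged by adding a constant.

*Adding coordinates.* Let $\Psi$ be regular, with minimizer $u(\mathbf p)$. Let $\Phi(y,u,v)$ be $C^2$ on the product of its box with another, with positive definite Hessian in $v$. By compactness and the Schur complement criterion, $M\Psi+\Phi$ is regular for large $M$.

At its minimizer $(\tilde u,\tilde v)$, the point $\tilde v$ minimizes $\Phi_{\mathbf p}(\tilde u,\cdot)$. Comparison with $(u(\mathbf p),\tilde v)$ gives

$$M\sigma\|\tilde u-u(\mathbf p)\|^2\le4\max|\Phi|,$$

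where $\sigma>0$ is a lower bound on the Hessians of $\Psi$. We take $M$ so large that $\|\tilde u-u(\mathbf p)\|\le0.1$ for all $\mathbf p$.

*Locating.* Let $J=[\frac12,k+\frac12]$. For a locator $V$, interpolate the increasing values $V(y,r)$ at the points $r+\frac12$ by a $C^1$ function on $J$ with positive derivative. Let $G(y,\cdot)$ be a primitive. Then $G$ is regular, and the minimizer of $G_{\mathbf p}$ is within $\frac12$ of any label that $V$ selects. Define $G_{s,i}$ from $V_{s,i}$ in the same way.

Choose smooth functions $\chi_s\ge0$, for $s\in[k]$, with $\chi_s=1$ on $[s-0.9,s+0.9]$ and $\sum_{s\equiv\xi}\chi_s=1$ for each parity $\xi\in\{0,1\}$. Starting from $G(y,t)$, add $2m$ coordinates $t_{\xi,i}\in J$ using

$$\Phi=\sum_{\xi,i}\ \sum_{s\equiv\xi}\chi_s(t)\,G_{s,i}(y,t_{\xi,i}).$$

Let $s$ be the label in the hypothesis. At the new minimizer $|t-s|\le0.6$, so $\chi_s(t)=1$. The coordinates with the parity of $s$ therefore minimize the risks of $G_{s,1},\dots,G_{s,m}$. One of them is within $\frac12$ of a Bayes label.

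*Comparing.* For each index $a=(\xi,i)$, add two coordinates $v_{a,0},v_{a,1}\in[0,\omega(k)+1]$, all at once, using

$$\Phi=\sum_a\sum_{\zeta\in\{0,1\}}\Big(v_{a,\zeta}-\sum_{r\equiv\zeta}\chi_r(t_a)\,\omega(r-y)\Big)^2.$$

The resulting surrogate is regular and has dimension $6m+1$. At its minimizer, some $t_a$ is within $0.6$ of a Bayes label. Moreover, $v_{a,\,r\bmod2}=R_{\mathbf p}(r)$ exactly whenever $|t_a-r|\le0.9$.

Among the pairs $(a,r)$ with $|t_a-r|\le0.75$, let $\mathrm{pred}$ return the label of a pair minimizing $v_{a,\,r\bmod2}$, with a fixed rule for ties. Sufficiently near the minimizer, these pairs include a Bayes label, and each compared value is arbitrarily close to the corresponding $R_{\mathbf p}(r)$. So $\mathrm{pred}$ returns a Bayes label on a neighborhood of the minimizer. The minimizer is unique and the domain is compact, so the surrogate is calibrated. □

The remaining proofs use two lemmas on convex tails. In both, $\omega$ is convex on $[j_0,\infty)$ with $j_0\ge1$.

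**Lemma 3.** *If the defect set is infinite, then $a=\lim\omega'(j)$ is finite, and $\omega(j)-aj$ attains its minimum over $\mathbb N$ at some $j^*<j_0$.*

*Proof.* For $j\ge j_0$ in the defect set, the line $i\mapsto\omega(j)+\omega'(j)(i-j)$ is not a minorant of $\omega$. It is nondecreasing and lies below $\omega$ on $[j_0,\infty)$. Since $\omega$ is even, the line exceeds $\omega$ at some $i\in[0,j_0)$. One value of $i$ serves for infinitely many $j$. For these $j$ and all $n\ge j_0$,

$$\omega(n)>\omega(i)+\omega'(j)(n-i).$$

Letting $j\to\infty$ gives $a<\infty$ and $\omega(n)-an\ge\omega(i)-ai$. □

We write $D(r,z)=\frac12\big(\omega(z+r)+\omega(z-r)\big)-\omega(z)$.

**Lemma 4.** *Let $j_0\le z_1<\dots<z_n$ be integers with gaps at least $2j_0$ and $2z_n+1\le k$. Suppose there are integers $r_i$ and weights $\lambda_i>0$ with $\sum_i\lambda_iD(r_i,z_j)<0$ for every $j$. Then $d_\omega(k)\ge n-1$.*

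*Proof.* Translate the labels so that they contain $[-z_n,z_n]$. Let $\boldsymbol\mu_i=\frac12(\delta_{z_i}+\delta_{-z_i})$, and let $S_i$ be the set of labels with $\big||r|-z_i\big|<j_0$. Fix $\mathbf p=\sum_jq_j\boldsymbol\mu_j$.

The hypothesis gives $\sum_i\lambda_i(R_{\mathbf p}(r_i)-R_{\mathbf p}(0))<0$, so $R^*_{\mathbf p}<R_{\mathbf p}(0)$. The function $c(j)=\omega(\max(|j|,j_0))$ is convex. A label $r$ outside $\bigcup_{j:q_j>0}S_j$ therefore has

$$R_{\mathbf p}(r)=\sum_jq_j\frac{c(z_j+r)+c(z_j-r)}2\ge\sum_jq_jc(z_j)=R_{\mathbf p}(0),$$

and is not Bayes. Lemma 1 applies. □

**Proof of Result 3, lower bound.** With $a$ and $j^*$ from Lemma 3, put $e(j)=\omega(j)-\omega(j^*)-a(j-j^*)\ge0$ for $j\in\mathbb N$. On $[j_0,\infty)$ this function is convex and nonincreasing, so $e(j)\ge e''(j+1)=\omega''(j+1)$. After enlarging $j_0$ and $A$, we may assume that $A$ is an integer and that $e(j)\ge j^{-A}$ for $j\ge j_0$.

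Let $Q=16^A\max(1,e(j_0))$. Choose $L\ge8Q$ with $\omega(2j)\le Lj$ for all $j\in\mathbb N$, which is possible because $a<\infty$.

We claim that for integers $Z\ge2j_0$ and $1\le r\le Z$, there is $z\in[Z,4Z^2]$ with

$$D(r,z)\le Lr^2e(z)/z^2.\tag{8}$$

Let $h=\lceil\log_4Z\rceil$. Then $e(Z)/e(4^hZ)\le e(j_0)16^{hA}\le Q^h$. So some $N=4^iZ$ with $0\le i<h$ satisfies $e(N)\le Qe(4N)$, and $N<Z^2$. For $z>3N$ we have $2D(r,z)=\sum_{|l|<r}(r-|l|)e''(z+l)$. Hence

$$\sum_{3N<z\le4N}2D(r,z)\le r^2\sum_{j>2N}e''(j)=r^2\big(e(2N)-e(2N+1)\big)\le\frac{r^2e(N)}N.$$

One of these $N$ values of $z$ has $D(r,z)\le r^2e(N)/(2N^2)\le8Qr^2e(z)/z^2$. This proves the claim.

Fix an integer $z_1\ge\max(128L^2,2j_0)$. Given $z_{j-1}$, obtain $z_j$ from (8) with $r=z_{j-1}$ and $Z=z_{j-1}^{A+5}$. Set $e_j=e(z_j)$, $r_j=z_j-j^*$, and

$$\lambda_1=1,\qquad\lambda_{j+1}=\frac{\lambda_je_j}{16Lz_{j+1}}.$$

Since $e_j\le L$, both $\lambda_j$ and $\lambda_jz_j$ decrease by a factor of at least $16$ at each step. In particular $\sum_i\lambda_i\le2$. Also $\lambda_jz_j^2\ge1$ by induction, because for $j\ge2$ the induction hypothesis gives

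$$\lambda_jz_j^2=\frac{\lambda_{j-1}e_{j-1}z_j}{16L}\ge\frac{z_{j-1}^3}{16L}\ge8Lz_{j-1}^2.\tag{9}$$

We split $\sum_i\lambda_iD(r_i,z_j)$ into three parts.

- For $i=j$, we have $D(r_j,z_j)=\frac12e(2z_j-j^*)-e_j\le-e_j/2$.
- For $i>j$, we have $D(r_i,z_j)\le\omega(2z_i)\le Lz_i$. These terms total at most $2L\lambda_{j+1}z_{j+1}=\lambda_je_j/8$.
- For $i<j$, convexity of the tail gives $D(r_i,z_j)\le D(z_{j-1},z_j)$. By (8) and (9), these terms total at most $2Lz_{j-1}^2e_j/z_j^2\le\lambda_je_j/4$.

The sum is negative. Since $z_j\le z_{j-1}^{2A+11}$, Lemma 4 applies with $n=\Omega(\log\log k)$. □

**Proof of Result 3, upper bound.** Choose $b\ge2$ with $\omega''(j)\ge j^{-A}$ for $j\ge b-1$. Then $\omega'(b-1)$ and $\omega'(b)$ are positive. Let $c(j)=\omega(j)$ for $|j|\ge b$, and $c(j)=\omega(b)-\eta(b^2-j^2)$ otherwise. For small $\eta>0$ there are $\gamma,\kappa>0$ such that

$$0\le c-\omega\le\gamma,\qquad c''(j)\ge\kappa(1+|j|)^{-A}\quad\text{for all }j.$$

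The locator $c'(r-y)$ selects a minimizer $s$ of $C=\sum_yp_yc(\cdot-y)$. Let $r>s+b$ be a Bayes label, and let $z$ be a most probable label with $|z-r|<b$. Since $R_{\mathbf p}(r)\le R_{\mathbf p}(s)\le C(s)$,

$$C(r)-C(s)\le C(r)-R_{\mathbf p}(r)\le2b\gamma p_z.$$

On the other hand, $C'(s)\ge0$, and $C''(x)\ge\kappa\max(p_x,k^{-A})$ for each label $x$. Thus

$$C(r)-C(s)\ge\sum_{s<x<r}C''(x)\ge\frac\kappa2\Big(\sum_{s<x<r}p_x+k^{-A}\Big).$$

Write $F(x)=\sum_{s<y\le x}p_y$. We have $z>s$ and $F(z-1)\le\sum_{s<x<r}p_x+bp_z$. With $\nu=(4b\gamma/\kappa+b)^{-1}$, these inequalities give

$$F(z)+k^{-A}\ge(1+\nu)\big(F(z-1)+k^{-A}\big).$$

The interval $[F(z-1),F(z)]$ therefore contains two consecutive points of the grid

$$\tau_i=k^{-A}\big((1+\nu)^{i/2}-1\big),\qquad i\ge0.$$

Only $O(\log k)$ grid points lie in $[0,1]$. Take one quantile locator for each interval $[\tau_i,\tau_{i+1}]\subseteq[0,1]$, with $a_y=\mathbf 1[y>s]$ and $b_y=1$. By (1), one of them selects $z$, and one of its shifts by less than $b$ selects $r$.

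Mirror images handle $r<s-b$, and constant locators handle $|r-s|\le b$. Lemma 2 applies with $m=O(\log k)$. □

**Proof of Result 4(b).** We use Lemma 4 with $j_0=1$ and $n=2^h$. Let $\Lambda=2\alpha/(\alpha-6)$, and let $v(l)$ be the exponent of $2$ in $l$. Set $g_l=10^{\lceil\Lambda^{v(l)}\rceil}$ and

$$z_1=\lambda_1=1,\qquad z_{l+1}=z_l+g_l,\qquad\lambda_{l+1}=\frac{\lambda_l}{10g_l},\qquad r_l=z_l.$$

We bound $\sum_i(\lambda_i/\lambda_j)D(z_i,z_j)$. The term $i=j$ is at most $-\frac12$.

For $i>j$, we have $D(z_i,z_j)\le z_i-z_j+1\le2g_j\cdots g_{i-1}$. These terms total at most $2\sum_{l\ge1}10^{-l}=\frac29$.

For $i<j$, we have $D(z_i,z_j)\le(z_j-z_i)^{-\alpha}$. Let $v$ be the largest value of $v(l)$ for $i\le l<j$. These indices lie strictly between consecutive multiples of $2^{v+1}$, so at most $2^{v-u}$ of them have $v(l)=u$. Hence

$$j-i\le S:=\sum_{i\le l<j}\lceil\Lambda^{v(l)}\rceil\le\frac{2\Lambda^v}{1-2/\Lambda}=\frac{\alpha\Lambda^v}3.$$

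It follows that $\lambda_i/\lambda_j\le10^{2S}$ and $(z_j-z_i)^{-\alpha}\le10^{-\alpha\Lambda^v}\le10^{-3S}$. Each such term is at most $10^{-(j-i)}$, so they total at most $\frac19$.

The full sum is at most $-\frac12+\frac29+\frac19<0$. Finally, $\log(2z_n+1)=O(\Lambda^h)$. The largest $h$ with $2z_n+1\le k$ therefore gives $n=2^h=\Omega\big((\log k)^{1/\log_2\Lambda}\big)$. □
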